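# Fed-DR: Data-Dependent Routing and the Minimax Price of Byzantine Servers for One-Shot Federated Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated edge learning can survive Byzantine parameter servers by using many servers, but a client can afford to upload to only a few. This paper determines the statistical price of that restriction. We consider $P$ servers, of which a full-information adversary adaptively corrupts $B=\beta P<P/2$. Each of $N$ honest clients holds one sample, takes part in one synchronous round, and uploads to at most $r$ servers. An honest coordinator without data reads the servers' reports. For estimating the mean of a distribution on the $d$-dimensional unit ball, we prove that the minimax squared error over all protocols is, as $N\to\infty$,**
$$\frac1N\Big(1+B\beta^{2r}+\min\big\{d,\sqrt{B\beta^{r}}\big\}\Big),$$
**up to factors polynomial in $r$ and $\log P$. The same law governs smooth strongly convex learning with bounded stochastic gradients, up to the condition number. It is attained by Fed-DR, in which the data decide where a client uploads, so that servers receiving nothing also act as witnesses. When routes ignore the data, the bracket becomes $1+B\beta^r$. With one upload per client and fixed dimension, the number of servers tolerable at a constant price thus rises from about $P^{1/2}$ to about $P^{2/3}$. The results are information-theoretic. The lower bounds rest on an online forging lemma, which also extends Marton's transportation inequality to hypergraphs.**

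***Index Terms*—Federated Learning, Byzantine Servers, Sparse Uploading, Minimax Rates.**

## I. Introduction

Edge servers are easier to capture than servers in a data center. Qi et al. [1] therefore proposed Fed-MS, in which honest clients train through $P$ parameter servers (PSs), a minority of which are Byzantine. To keep the uplink as cheap as in single-server federated learning, each client uploads to one random PS. Their aim was to obtain fault tolerance, sparse uploading and fault-free convergence together.

The $\mathcal O(1/T)$ bound in [1] does not settle whether this is possible, because it does not improve with the number of clients. A trusted PS turns $N$ samples into an error of order $1/N$. We ask by what factor this error must grow when PSs are Byzantine and each client uploads to at most $r$ of them. We call this factor the *price*. We study it for clients that appear once, as is typical of cross-device learning, and hence cannot be asked to repeat an upload.

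For $r=1$, existing theory suggests an answer. Each PS is the only witness of its clients' data, so it behaves like a worker in Byzantine distributed learning. There the price is $1+B^2/P$, up to logarithms [2], [3].

This answer is not correct for sparse uploading, because *the client chooses the server*. Suppose that a client contacts PS $a$ to say $+1$ and PS $b$ to say $-1$. One upload has been made, but both PSs know the bit, and both must be corrupted to change it unnoticed. A route carries only about $r\log P$ bits, however, so it cannot protect a long vector. The true price reflects both effects.

Write $\beta=B/P$ and $\Lambda_m=B\beta^m$. Our contributions hold in the model of Section III, with $N\to\infty$.

- We design **Fed**erated learning with **D**ata-dependent **R**outing (**Fed-DR**). Its price for mean estimation on the unit ball is $O(r^3\ln^2P)$ times
$$\Psi=1+\Lambda_{2r}+\min\{d,\sqrt{\Lambda_r}\}.$$
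- We prove that every protocol has price $\Omega(\Psi/(r^2\ln P))$. The protocol may be randomized, send arbitrarily long messages, and adapt its routes to the data and to all earlier reports.
- We transfer both bounds to smooth strongly convex learning with bounded stochastic gradients. The upper bound loses one factor of the condition number.
- We extend Marton's transportation inequality to independent variables labelled by hyperedges. The cost of a modification is the number of vertices covered by the modified labels.

Table I shows the case of one upload, which is the budget of Fed-MS.

| $B$ | Routes ignore the data | Any routes, $d\ge P$ | Any routes, fixed $d$ |
|---|---|---|---|
| $P^{1/2}$ | $1$ | $1$ | $1$ |
| $P^{2/3}$ | $P^{1/3}$ | $P^{1/6}$ | $1$ |
| $P^{3/4}$ | $P^{1/2}$ | $P^{1/4}$ | $P^{1/4}$ |
| $P/3$ | $P$ | $P$ | $P$ |

TABLE I: The optimal price for $r=1$, up to logarithmic factors.

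**Roadmap.** Section II reviews earlier work, and Section III defines the problem. Fed-DR is described in Section IV and analyzed in Section V. Section VI proves the lower bounds and draws their consequences. Section VII concludes.

## II. Related Work

**Learning with Byzantine Servers.** Replicated PSs are studied in [5], sparse uploading in [1], and private asynchronous averaging with Byzantine aggregators in [6]. These works analyze particular protocols. We know of no minimax analysis of the number of PSs that a client contacts. Our proofs use no result of [1].

**Statistical Rates and Redundancy.** Suppose that each of $P$ machines holds $n$ samples of its own and a fraction $\beta$ is Byzantine. An error of order $\beta/\sqrt n$ is then unavoidable [2]–[4], which gives the price $1+B^2/P$. Replication helps. DRACO [7] recovers exact gradients from $2B+1$ copies. DETOX [8] needs logarithmically many copies when the Byzantine set is independent of a random assignment. Aspis [9] bounds the number of distorted tasks under an omniscient attack. In all three, the placement of a sample does not depend on its value.

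**Techniques We Build On.** Communication by silence is classical in synchronous systems [10], [11]. Our algorithm also uses random committees [12], elimination of disputing pairs [13], the resilience criterion [14], a one-bit form of the sampling scheme of [15], and the metric median of means [16].

The attack closest to ours is generalized $p$-tampering [17]. It biases a function of a random process whose steps are each tamperable with probability $p$. We need to reproduce an entire target law instead. Scaling the tampering so that it disappears on average is inspired by the inconspicuous trader of [18]. The new step is to enlarge the corrupted set so that every route stays tamperable *given the transcript*, at no cost in relative entropy. Our bound on the information in a route follows [19].

## III. System Model and Problem Definitions

### A. Federated Edge Model with Byzantine PSs

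There are $P$ PSs, $N$ clients and a *coordinator*. The coordinator is an additional honest client that has no data, exchanges messages with all PSs, and produces the output. Clients have no links to one another or to the coordinator. Rounds are synchronous and links are reliable.

**Capability and Knowledge of Clients.** Every client is honest and takes part in exactly one scheduled round. It downloads from all PSs and draws a fresh sample from an unknown distribution $D$. It then sends arbitrary messages to a set of at most $r$ PSs, called its *route*. A protocol is *oblivious* if the route depends only on the client's downloads and coins. The uploading rule of Fed-MS is oblivious with $r=1$.

**Capability and Knowledge of Byzantine PSs.**

- **Adaptive corruption.** The adversary may permanently corrupt a PS at any time, including just after it receives uploads. The total is at most a known number $B$, with $1\le B<P/2$.
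- **Arbitrary messages.** A corrupted PS may send anything, and may send different messages to different parties.
- **Full information.** The adversary knows $D$ and all samples, coins and messages generated so far. It does not know future randomness.

The coordinator can instruct clients reliably: it sends an instruction to every PS, and clients take the majority of the relayed copies. Our lower bounds also allow the PSs to talk to one another.

### B. Problem Definition

The basic task is one aggregation step. Here $D$ is supported on the unit ball of $\mathbb R^d$, and the coordinator estimates its mean $\theta$. Define
$$R_N=\inf_{\text{protocols}}\ \sup_{D,\ \text{adversaries}}\mathbb E\|\hat\theta-\theta\|^2,\qquad \Pi^-=\liminf_{N\to\infty}NR_N,\qquad \Pi^+=\limsup_{N\to\infty}NR_N,$$
with $P,B,r,d$ fixed. With a trusted PS these prices are of order one. We write $\Pi^\pm_{\rm obl}$ for the prices of oblivious protocols. Computation, the number of rounds and traffic on the server side are unrestricted. Convex learning is reduced to this task in Section VI-C.

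## IV. The Fed-DR Algorithm

### A. Challenges and Solutions

The first challenge is to obtain more witnesses than uploads. A client can tell a vector to $r$ PSs by uploading it. It can tell one bit to $2r$ PSs as follows. The PSs are publicly split into a plus part and a minus part, each of size at most $r$. The client contacts exactly the part that matches its bit. Each PS infers the bit from whether it was contacted. We call this *route coding*.

The second challenge is that one bit says little about a vector. Estimating $k$ coordinates from single bits multiplies the variance by $k$. Ordinary uploads avoid this loss, but Byzantine PSs can hide a bias in directions of large variance. Fed-DR therefore uses route coding on the $k$ leading principal directions, and ordinary uploads on the rest. The two parts cost about $k+\Lambda_{2r}$ and $1+\Lambda_r/k$. Balancing them gives $\Psi$.

The third challenge is that witnesses may disagree. We remove both parties to a dispute, and rebuild the groups of witnesses before too many honest members are lost.

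### B. Detailed Description

The core is a procedure $\mathbf{Est}(m)$, defined when $\beta^m\le1/4$. It estimates the mean of i.i.d. vectors $x$, one per client, provided that a client can tell its vector to any $m$ designated PSs. Put $\ell=\ln(e/\beta)$. For an integer $b\ge1$, put
$$M_b=\lceil100\,b\ell/\beta^m\rceil,\qquad f_b=\lfloor1.6\,\beta^mM_b\rfloor\le0.4M_b .$$
Also put $M_0=1$ and $f_0=0$.

For vectors $Y_1,\dots,Y_M$ and $H\subseteq[M]$, let $\bar Y_H$ be their mean over $H$, and define
$$\mathrm{res}_f(H)=\max_{J\subseteq H,\ |J|\le f}\Big\|\sum_{j\in J}(Y_j-\bar Y_H)\Big\|.$$

**Algorithm 1: $\mathbf{Est}(m)$**

Start with $b=B$ and no flagged PS. Repeat the following *phase* until the remaining clients cannot fill a round.

1. Set $M=M_b$, $f=f_b$ and $Y_1=\dots=Y_M=0$. If $b\ge1$, take a pool of $\lceil b/\beta\rceil$ unflagged PSs and form the $M$ committees of Lemma 1. If $b=0$, the only committee is one unflagged PS.
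2. In each round, assign a fresh client to each committee. The client tells its vector to the unflagged members, who report it to the coordinator. A missing or malformed report is read as $0$.
3. If two unflagged members of some committee disagree, flag one such pair and discard the round. Otherwise accept the round and add committee $j$'s common report to $Y_j$. A committee without unflagged members contributes $0$.
4. End the phase after $\lfloor b/(4m)\rfloor+1$ discarded rounds, or when the clients run out. Subtract the number of discarded rounds from $b$.
5. Choose $H$ of size $M-f$ minimizing $\mathrm{res}_f(H)$, and record $M\bar Y_H$.

Output the sum of the recorded vectors divided by the number of clients in accepted rounds.

We also use a crude procedure $\mathbf{Med}$. The clients are divided evenly among the PSs, and each PS reports an average. The coordinator outputs a report around which the smallest ball containing more than half of the reports has the least radius.

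**Algorithm 2: Fed-DR with parameter $k\in\{1,\dots,d\}$**

Each stage uses a third of the clients. A client's sample is denoted by $z$.

1. **Subspace stage.** Estimate $\Sigma=\mathbb E\,zz^\top$ by $\mathbf{Med}$ in the Frobenius norm. Project the result onto the positive semidefinite matrices of trace at most one, obtaining $\hat\Sigma$. Let $U$ be the span of its $k$ leading eigenvectors.
2. **Routing stage.** For each client, publish a fresh vector $g$, uniform on the sphere of radius $\sqrt k$ in $U$. The client projects $z$ onto $U$, obtaining $z_U$, and draws $s\in\{\pm1\}$ with mean $\|z_U\|\operatorname{sign}\langle g,z_U\rangle$. Run $\mathbf{Est}(2r)$ on $x=sg/c_k$, sending $s$ by route coding. Here $c_k=\mathbb E|\langle g,u\rangle|$ for a unit vector $u\in U$.
3. **Payload stage.** Run $\mathbf{Est}(r)$ on $x=z-z_U$, using ordinary uploads. Skip this stage if $k=d$.

Output the sum of the estimates from the last two stages.

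**An example.** Let $r=1$. A routing committee is a pair of PSs, and each client contacts only one of them. The adversary controls a fraction of order $\beta^2$ of these committees, although it controls a fraction $\beta$ of the PSs.

## V. Error Analysis

### A. Notations and Tools

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We use two standard bounds.

**Binomial tail.** A binomial variable with mean $a_0\le a$ is at least $a$ with probability at most $\exp(-(a-a_0)^2/(2a))$.

**Vector tail.** Let $\xi_i$ be i.i.d. centered Euclidean vectors. Suppose that $\|\xi_i\|\le h$, $\mathbb E\|\xi_i\|^2\le V$, and $\mathbb E\langle u,\xi_i\rangle^2\le\lambda$ for all unit vectors $u$. Bousquet's inequality [21] and Etemadi's maximal inequality [22] give, for $y>0$,
$$\Pr\Big[\max_{j\le n}\Big\|\sum_{i\le j}\xi_i\Big\|>C\big(\sqrt{nV}+\sqrt{n\lambda y}+hy\big)\Big]\le3e^{-y}.\tag{1}$$

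### B. Analysis for One Phase

**Lemma 1.** *Let $b\ge1$. A pool of $\lceil b/\beta\rceil$ PSs admits a list of $M_b$ nonempty committees of size at most $m$ such that every set of at most $s=b+\lfloor b/(4m)\rfloor$ PSs contains at most $f_b$ of them.*

*Proof.* Form each committee from $m$ independent uniform draws from the pool. A fixed set of size $s$ contains it with probability at most $\beta^m(1+1/(4m))^m\le1.285\beta^m$. By the binomial tail, the set contains at least $1.6\beta^mM_b$ committees with probability at most $\exp(-0.03\beta^mM_b)\le e^{-3b\ell}$.

The pool has at most $1.5b/\beta$ members, and $b\le s\le1.25b$. So there are at most $(1.5e/\beta)^{1.25b}\le e^{2b\ell}$ sets of size $s$. A union bound completes the proof. ∎

**Lemma 2.** *The pools in Algorithm 1 always exist. In each phase, for all but at most $f$ committees, $Y_j$ equals the sum $W_j$ of the true vectors assigned to committee $j$ in the accepted rounds.*

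*Proof.* Flagged pairs are disjoint, and each contains a corrupted PS. At the start of a phase there are $B-b$ such pairs. Hence $P-2(B-b)$ PSs are unflagged. This integer is positive and is at least $P-(B-b)/\beta=b/\beta$. At most $b$ of these PSs are ever corrupted, which also settles the case $b=0$.

For $b\ge1$, consider the pool members that are ever corrupted or are flagged before the last accepted round of the phase. There are at most $b+\lfloor b/(4m)\rfloor$ of them. By Lemma 1, all but $f$ committees have a member outside this set. That member reports the true vector in every accepted round. ∎

**Lemma 3.** *Suppose that $Y_j=W_j$ for all but at most $f\le0.4M$ indices. For any vector $a$, put $\rho=\max_{|J|\le f}\|\sum_{j\in J}(W_j-a)\|$. The set $H$ chosen in Step 5 satisfies $\|M\bar Y_H-\sum_jW_j\|\le44\rho$.*

*Proof.* The case $f=0$ is immediate. Otherwise let $\bar W$ be the mean of all $W_j$. Averaging over the sets of size $f$ gives $f\|\bar W-a\|\le\rho$. Hence $\|\sum_{j\in J}(W_j-\bar W)\|\le2\rho$ whenever $|J|\le f$.

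Let $H^*$ consist of $M-f$ indices with $Y_j=W_j$. Applying the last bound to its complement gives
$$\|\bar Y_{H^*}-\bar W\|\le\frac{2\rho}{M-f}\le\frac{4\rho}M .$$
It follows that $\mathrm{res}_f(H)\le\mathrm{res}_f(H^*)\le4\rho$.

The set $I=H\cap H^*$ has at least $M/5$ elements, and it omits at most $f$ elements from each of $H$ and $H^*$. Deviations from a mean sum to zero. Therefore $\bar Y_I$ is within $4\rho/|I|\le20\rho/M$ of both $\bar Y_H$ and $\bar Y_{H^*}$. The triangle inequality gives the claim. ∎

### C. Analysis for Estimation Error

**Lemma 4.** *Let $\xi=x-\mathbb Ex$ have parameters $h,V,\lambda$ as in (1), and let $\beta^m\le1/4$. With $N$ clients, the mean squared error of $\mathbf{Est}(m)$ is at most*
$$\frac CN\Big(V\big(1+m^2\beta^m\ln^2P\big)+\lambda\,m^3\Lambda_m\ln^2P\Big)+O(N^{-2}),$$
*where the last term depends only on $P,B,m,h$.*

*Proof.* In this proof, $O(1)$ denotes a quantity bounded in terms of $P,B,m,h$.

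Condition on the past at the start of a phase with parameter $b\ge1$. Apply Lemma 3 with $a$ equal to $\mathbb Ex$ times the number of accepted rounds of the phase. Fix $J$ with $|J|\le f$. Up to the discarded rounds, which contribute $O(1)$, the vector $\sum_{j\in J}(W_j-a)$ is a partial sum of i.i.d. copies of $\xi$. It has at most $fN/M\le1.6\beta^mN$ terms.

There are at most $(eM/f)^f\le\exp(Cmb\ell^2)$ choices of $J$. Inequality (1) covers all partial sums, so it applies however the adversary times the end of the phase. A union bound and integration of the tail give
$$\mathbb E\rho^2\lesssim N\beta^m\big(V+\lambda mb\ell^2\big)+O(1).$$

Each completed phase multiplies $b$ by at most $1-1/(4m)$. The successive values of $b$ form a deterministic sequence. It has at most $1+4m\ln B$ positive terms, and their square roots sum to at most $8m\sqrt B$. Since $\ell\lesssim\ln P$, Minkowski's inequality yields
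$$\mathbb E\Big(\sum_{\rm phases}\rho\Big)^2\lesssim N\ln^2P\,\big(Vm^2\beta^m+\lambda m^3\Lambda_m\big)+O(1).$$

By Lemmas 2 and 3, the sum of the recorded vectors is within $44\sum\rho$ of the sum of the true accepted vectors. The centered version of the latter sum is within $O(1)$ of a partial sum of at most $N$ copies of $\xi$. By Doob's inequality, this partial sum has second moment at most $4NV$. Finally, $N-O(1)$ clients are accepted. Dividing by their number proves the lemma. ∎

**Lemma 5.** *For vectors of norm at most one, $\mathbf{Med}$ has mean squared error at most $CP\ln P/N+O(N^{-2})$.*

*Proof.* Let $\rho$ be the largest error among the $P$ true averages. More than half of the reports are true, and they lie within $2\rho$ of each other. The selected ball therefore has radius at most $2\rho$, and it contains a true report. So the output has error at most $3\rho$. Apply (1) with $V=\lambda=1$, $h=2$ and a union bound over the PSs. ∎

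### D. The Price of Fed-DR

**Theorem 1.** *For all $1\le B<P/2$ and $r,d\ge1$,*
$$\Pi^+\le Cr^3\ln^2P\,\Big(1+\Lambda_{2r}+\min\{d,\sqrt{\Lambda_r}\}\Big).\tag{2}$$
*Moreover,*
$$\Pi^+\le Cd\,\big(1+r^3\Lambda_{2r}\ln^2P\big),\qquad \Pi^+_{\rm obl}\le Cr^3\ln^2P\,(1+\Lambda_r).\tag{3}$$

*Proof.* Condition on $U$. In the routing stage, rotational symmetry gives $\mathbb E[sg\mid z]=c_kz_U$, so $\mathbb Ex=\mathbb Ez_U$. A coordinate of $g$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $c_k^2\ge1/3$. Since $\mathbb E\,xx^\top$ is $c_k^{-2}$ times the identity on $U$, Lemma 4 applies with $m=2r$, $V=3k$ and $\lambda=3$. Its condition $\beta^{2r}\le1/4$ always holds. Taking $k=d$ and using $\beta^{2r}\le\Lambda_{2r}$ proves the first bound in (3).

Now assume $\beta^r\le1/4$ and take $k=\min\{d,\lceil\sqrt{\Lambda_r}\rceil\}$. The routing stage contributes at most $Cr^3\ln^2P\,(k+\Lambda_{2r})$ to the price. If $k<d$, every unit vector $u\perp U$ satisfies
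$$u^\top\Sigma u\le1/k+\|\hat\Sigma-\Sigma\|_F .$$
Lemma 4 applies to the payload stage with $m=r$, $V=1$ and $\lambda$ equal to the right-hand side. By Lemma 5, $\mathbb E\lambda\le1/k+o(1)$, uniformly over distributions and adversaries. This stage contributes at most $Cr^3\ln^2P\,(1+\Lambda_r/k)$, and $\Lambda_r/k\le k$. This proves (2). Running $\mathbf{Est}(r)$ directly on $z$ proves the oblivious bound.

The remaining case is $r=1$ and $\beta>1/4$. Then $\Lambda_1\ge\Lambda_2\ge P/64$, and the oblivious procedure $\mathbf{Med}$ alone gives both bounds. ∎

## VI. Lower Bounds and Consequences

### A. Forging a Distribution Online

The adversary wants samples from one law to look exactly like samples from another. It can alter a sample only if it controls every PS that would notice. Each alteration leaks information about the corrupted set, and an adaptive protocol can then move its routes toward PSs that look honest. The next lemma overcomes this difficulty.

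Fix $m\ge1$ and $q\in(0,1/2]$, and put $p=q^m$. Let $\nu$ be the law of a random subset of $[P]$ that contains each PS independently with probability $q$.

Consider the following $N$-step process. At step $t$, an arbitrary randomized rule uses the history to choose a set $e_t\subseteq[P]$ with $|e_t|\le m$. It also chooses laws $D_t,D'_t$ on a finite set, with $D'_t\ge(1-p)D_t$ pointwise. A fresh $X_t\sim D_t$ is drawn, and a forger outputs $Y_t$. The *history* consists of the rule's coins, its choices and the outputs $Y_t$. It contains neither the $X_t$ nor the forger's private state.

**Lemma 6 (Forging).** *There is an online randomized forger that maintains sets $A_0\subseteq A_1\subseteq\dots\subseteq A_N\subseteq[P]$ such that:*

1. *$Y_t=X_t$ unless $e_t\subseteq A_t$;*
2. *given the history and the choices of step $t$, $Y_t$ has law $D'_t$;*
3. *$\mathrm{KL}(\mathrm{law}(A_N)\,\|\,\nu)\le p^{-1}\,\mathbb E\sum_t\chi^2(D_t\|D'_t)$.*

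*Proof.* Draw $A_0\sim\nu$. The forger tracks the conditional law $\phi_t$ of $A_t$ given the history, starting with $\phi_0=\nu$. The rule's new choices depend only on the history and on independent coins, so they do not change this law.

*Enlargement.* Consider all laws obtainable from $\phi_{t-1}$ by a Markov kernel that only enlarges the set. They form a compact family. Let $\phi^+$ minimize $\mathrm{KL}(\cdot\|\nu)$ over this family, and obtain $A_t$ from $A_{t-1}$ by the corresponding kernel. Then
$$\mathrm{KL}(\phi^+\|\nu)\le\mathrm{KL}(\phi_{t-1}\|\nu).\tag{4}$$

The density $\psi=\phi^+/\nu$ is nondecreasing under inclusion. Indeed, suppose that $A\subset A'$ and $\psi(A)>\psi(A')$. Moving a little mass from $A$ to $A'$ stays within the family and strictly lowers the relative entropy, a contradiction. Consequently, for every $e$ with $|e|\le m$,
$$\phi^+(e\subseteq A)=q^{|e|}\,\mathbb E_{A\sim\nu}\,\psi(A\cup e)\ge q^{|e|}\,\mathbb E_{A\sim\nu}\,\psi(A)\ge p .$$

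*Substitution.* Put $\pi=\phi^+(e_t\subseteq A)$. If $e_t\not\subseteq A_t$, output $X_t$. Otherwise draw $Y_t$ from
$$\tilde D=D_t+(D'_t-D_t)/\pi .$$
This is a probability law because $\pi\ge p$ and $D'_t\ge(1-p)D_t$. Since $(1-\pi)D_t+\pi\tilde D=D'_t$, properties 1 and 2 hold.

*Leakage.* We have $\tilde D-D'_t=(1/\pi-1)(D'_t-D_t)$. Conditionally on the history, the bound $\mathrm{KL}\le\chi^2$ gives
$$I(A_t;Y_t)\le(1-\pi)\chi^2(D_t\|D'_t)+\pi\chi^2(\tilde D\|D'_t)=\frac{1-\pi}{\pi}\chi^2(D_t\|D'_t).$$
Bayes' rule gives $\mathbb E_{Y_t}\mathrm{KL}(\phi_t\|\nu)=\mathrm{KL}(\phi^+\|\nu)+I(A_t;Y_t)$. Combine this with (4) and sum over $t$. Since $\mathrm{law}(A_N)=\mathbb E\phi_N$, convexity of relative entropy gives property 3. ∎

To attack a protocol, order the clients by round, breaking ties arbitrarily, and let $X_t$ be the sample of client $t$. The *forged execution* is the fault-free execution on the samples $Y_1,\dots,Y_N$. The protocol's coins enter the history as they are tossed. Given the history and its own coins, client $t$ has a route $\mathrm{rt}_t(z)$ for each possible sample $z$.

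**Lemma 7.** *Let $q=\beta m/(m+1)$ in Lemma 6. Suppose that $e_t$ always contains $\mathrm{rt}_t(X_t)\cup\mathrm{rt}_t(Y_t)$, and that*
$$\Lambda_m\ge12(m+1)^2,\qquad \mathbb E\sum_t\chi^2(D_t\|D'_t)\le\frac{\Lambda_m}{100(m+1)^2}.$$
*Then an adversary with $B$ corruptions can bring the law of the output within total variation $1/8$ of its law in the forged execution.*

*Proof.* After the uploads of a round, and before any PS speaks, the adversary runs the forger on that round's clients and corrupts $A_t$. The corrupted PSs follow the protocol as though client $t$ had drawn $Y_t$. If $Y_t\ne X_t$, a PS outside $A_t$ receives nothing from this client under either sample. So the execution agrees with the forged one as long as $|A_t|\le B$. The adversary gives up if this bound would be exceeded.

The binomial tail gives $\nu(|A|>B)\le\exp(-B/(2(m+1)^2))$. Every law $\phi$ and event $E$ satisfy $\phi(E)\ln(1/\nu(E))\le\mathrm{KL}(\phi\|\nu)+\ln2$. Since $p\ge\beta^m/e$, Lemma 6 yields
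$$\Pr[|A_N|>B]\le\frac{2(m+1)^2}{B}\Big(\frac{eB}{100(m+1)^2}+\ln2\Big)\le\frac{2e}{100}+\frac{\ln2}{12}<\frac18 .$$
Here we used $B\ge2\Lambda_m\ge24(m+1)^2$. ∎

### B. The Price of Every Protocol

**Theorem 2.** *For all $1\le B<P/2$ and $r,d\ge1$,*
$$\Pi^-\ge c\Big(1+\frac{\Lambda_{2r}}{r^2}+\frac{\min\{d,\sqrt{\Lambda_r}\}}{r^2\ln P}\Big),\qquad \Pi^-_{\rm obl}\ge c\Big(1+\frac{\Lambda_r}{r^2}\Big).$$

*Proof.* It suffices to prove each term separately. In every case we choose a parameter $\gamma$ of order $N^{-1/2}$ and take $N$ large.

*The constant term.* Let $D_\pm$ be the laws on $\{\pm1\}$ with means $\pm\gamma$. For small $\gamma$,
$$\chi^2(D_-\|D_+)=\frac{4\gamma^2}{1-\gamma^2}\le5\gamma^2,\qquad D_+\ge(1-2\gamma)D_- .$$
If the output laws in the two cases are within total variation $\tau$, one of the two mean squared errors is at least $\gamma^2(1-\tau)/2$. With no corruptions and $\gamma^2=1/(10N)$, Pinsker's inequality gives $\tau\le1/2$. Hence $\Pi^-\ge c$. This also proves each remaining term whenever the corresponding condition $\Lambda_m\ge12(m+1)^2$ fails, so we assume that condition below.

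*The terms $\Lambda_{2r}$ and $\Lambda_r$.* Use $D_t=D_-$, $D'_t=D_+$ and $e_t=\mathrm{rt}_t(+1)\cup\mathrm{rt}_t(-1)$. We can take $m=2r$ in general, and $m=r$ for an oblivious protocol. Put $\gamma^2=\Lambda_m/(500(m+1)^2N)$. For large $N$ we have $2\gamma\le p$, so Lemma 7 applies.

The forged execution is exactly the fault-free execution under $D_+$. Thus the attacked execution under $D_-$ satisfies $\tau\le1/8$, and the price is at least $c\Lambda_m/m^2$.

*The dimension term.* Here the adversary leaves the routes alone and erases all other information. Put
$$k=\min\{d,\lfloor\sqrt{\Lambda_r}\rfloor\},\qquad \gamma^2=\frac{k}{200(r+1)^2N\ln(P+1)} .$$
For $v\in\{\pm1\}^k$, let $D_v$ be the product law on $\{\pm1\}^k$ with mean $\gamma v$. Let $D_0$ be the uniform law. A point $z$ of the cube represents the unit vector $z/\sqrt k$, so the mean to be estimated is $\gamma v/\sqrt k$.

Generate client $t$'s sample in two steps: first its route $e_t$, and then the sample given the route. Apply the forger with $m=r$ and
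$$D_t=D_v(\,\cdot\mid\mathrm{rt}_t=e_t),\qquad D'_t=D_0(\,\cdot\mid\mathrm{rt}_t=e_t).$$
Both $X_t$ and $Y_t$ have route $e_t$.

We check the conditions of Lemma 7. The likelihood ratio $Q=D_v/D_0$ lies in $[(1-\gamma)^k,(1+\gamma)^k]$. Hence $D'_t\ge(1-2k\gamma)D_t$, and $2k\gamma\le p$ for large $N$. Averaging over the route gives
$$\mathbb E\,\chi^2(D_t\|D'_t)=\sum_eD_0(e)\frac{\mathrm{Var}_0(Q\mid e)}{\mathbb E_0[Q\mid e]}\le\frac{(1+\gamma^2)^k-1}{(1-\gamma)^k}\le2k\gamma^2 .$$
Here $e$ also denotes the event $\mathrm{rt}_t=e$. Since $k^2\le\Lambda_r$, Lemma 7 applies.

Let $\mathcal F_v$ be the law of the forged execution. It depends on $v$ only through the conditional laws of the routes. Write $v^i$ for $v$ with coordinate $i$ flipped. Fix the history and the client's coins, and write $D_v^{\rm rt}$ for the law of the route.

The function $\varphi_i=D_{v^i}/D_v-1$ depends only on $z_i$ and is centered under $D_v$. Its two values differ by $4\gamma/(1-\gamma^2)$. Apply Pinsker's inequality to each coordinate, and then superadditivity of relative entropy with respect to a product law. This gives
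$$\sum_i\mathbb E_v[\varphi_i\mid e]^2\le\frac{8\gamma^2}{(1-\gamma^2)^2}\,\mathrm{KL}\big(D_v(\cdot\mid e)\,\|\,D_v\big)=\frac{8\gamma^2}{(1-\gamma^2)^2}\ln\frac1{D_v(e)} .$$
We also have $D_{v^i}(e)-D_v(e)=D_v(e)\,\mathbb E_v[\varphi_i\mid e]$ and $D_{v^i}\ge\frac{1-\gamma}{1+\gamma}D_v$. There are at most $(P+1)^r$ routes. Using $\mathrm{KL}\le\chi^2$, we obtain, for small $\gamma$,
$$\sum_i\mathrm{KL}(D_v^{\rm rt}\|D_{v^i}^{\rm rt})\le\frac{1+\gamma}{1-\gamma}\sum_eD_v(e)\sum_i\mathbb E_v[\varphi_i\mid e]^2\le10\gamma^2r\ln(P+1).$$
The chain rule and Pinsker's inequality now show that, for every $v$,
$$\frac1k\sum_i\mathrm{TV}(\mathcal F_v,\mathcal F_{v^i})\le\sqrt{\frac{5N\gamma^2r\ln(P+1)}k}\le\frac14 .$$

By Lemma 7, the same average for the actual output laws is at most $1/4+2/8=1/2$. For uniform $v$, the signs of the estimate are therefore wrong in at least $k/4$ coordinates in expectation. Each wrong sign costs at least $\gamma^2/k$ in squared error. Hence $R_N\ge\gamma^2/4$, which is the last term. ∎

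Theorems 1 and 2 determine the price up to a factor $O(r^5\ln^3P)$. Substituting the parameters gives Table I and the following thresholds.

**Corollary 8.** *Consider the prices $\Pi^\pm$ as $P\to\infty$.*

1. *Fix $r$ and $d$. The price is bounded if $B\le P^{2r/(2r+1)}/\ln P$, and unbounded if $B/P^{2r/(2r+1)}\to\infty$. For oblivious protocols it is already unbounded if $B/P^{r/(r+1)}\to\infty$.*
2. *Fix $\beta$ and let $r=(a+o(1))\ln P/\ln(1/\beta)$. If $d\ge P$, the price is polylogarithmic in $P$ for $a>1$, and at least a positive power of $P$ for $a<1$. For fixed $d$, the same transition occurs at $a=1/2$.*

### C. Consequence for Federated Learning

Let $F(w)=\mathbb E\,\mathcal L(w;z)$ be $L$-smooth and $\mu$-strongly convex on a known closed convex set $\mathcal W\subseteq\mathbb R^d$, with minimizer $w^*$. Assume that $\nabla\mathcal L(w;z)$ is unbiased and has norm at most $G$ on $\mathcal W$. This is an almost-sure form of the gradient bound assumed in [1]. Let $\mathcal E_N$ be the minimax value of $\mathbb E[F(\hat w)-F(w^*)]$ over such problems in the model of Section III.

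**Theorem 3.** *With $\kappa=L/\mu$,*
$$\frac{c\,\Psi}{r^2\ln P}\cdot\frac{G^2}\mu\le\liminf_{N\to\infty}N\mathcal E_N\le\limsup_{N\to\infty}N\mathcal E_N\le C\kappa\,r^3\ln^2P\;\Psi\cdot\frac{G^2}\mu .$$

*Proof.* For the lower bound, let $z$ lie in the unit ball and let $\mathcal W$ be the ball of radius $G/(2\mu)$. Take $\mathcal L(w;z)=\frac\mu2\|w-Gz/(2\mu)\|^2$. The excess loss equals $\frac{G^2}{8\mu}\|2\mu w/G-\theta\|^2$, so Theorem 2 applies.

For the upper bound, estimate $\nabla F(w_t)$ from $N_t$ fresh clients by Theorem 1. Call the estimate $\hat g_t$ and its error $\delta_t$. Let $w_{t+1}$ minimize $\langle\hat g_t,y-w_t\rangle+L\|y-w_t\|^2$ over $y\in\mathcal W$. Smoothness and two applications of Young's inequality give, for every $y\in\mathcal W$,
$$F(w_{t+1})\le F(w_t)+\langle\nabla F(w_t),y-w_t\rangle+\tfrac{3L}2\|y-w_t\|^2+\|\delta_t\|^2/L .$$
Take $y=w_t+(w^*-w_t)/(3\kappa)$ and put $a=1-1/(3\kappa)$. Strong convexity yields
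$$F(w_{t+1})-F(w^*)\le a\,\big(F(w_t)-F(w^*)\big)+\|\delta_t\|^2/L .$$

Use $T=\lceil1.5\ln N/\ln(1/a)\rceil$ steps, with $N_t=\lfloor N(1-\sqrt a)a^{(T-t)/2}\rfloor$. Then $\sum_tN_t\le N$ and $\min_tN_t\to\infty$. For large $N$, it follows that $\mathbb E\|\delta_t\|^2\lesssim\bar\Pi G^2/N_t$, where $\bar\Pi$ is the right-hand side of (2).

The initial gap is at most $G^2/(2\mu)$, so it contributes $O(N^{-3/2})$. The estimation errors contribute at most $C\bar\Pi G^2/(LN(1-\sqrt a)^2)$. Since $1-\sqrt a\ge1/(6\kappa)$, the claim follows. ∎

### D. A Transportation Inequality for Hypergraphs

The forging lemma also applies to arbitrary target laws. For $m=1$, the next theorem is Marton's inequality [20], up to the constant. Its bound does not depend on the number of variables.

**Theorem 4.** *Let $D=D_1\otimes\dots\otimes D_N$ be a product law on finite sets. Label coordinate $t$ by a set $e_t\subseteq[P]$ with $|e_t|\le m$. For every law $D'$ with $K=\mathrm{KL}(D'\|D)<\infty$, there is a coupling of $X\sim D$ and $Z\sim D'$ such that*
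$$\mathbb E\,\Big|\bigcup_{t:\,X_t\ne Z_t}e_t\Big|\le11\,P^{m/(m+1)}K^{1/(m+1)} .$$

*Proof.* Put $q=(12mK/P)^{1/(m+1)}$. Since $3(12m)^{1/(m+1)}\le11$, it suffices to prove the bound $3qP$. This is trivial if $K=0$ or $q>1/2$. Otherwise let $p=q^m$.

At step $t$, write $a=D_t$, and let $b$ be the conditional law of coordinate $t$ under $D'$ given $Z_1,\dots,Z_{t-1}$. Summing over the alphabet, define
$$\Delta_t=\sum\frac{(a-b)^2}{\max(a,b)}\le4\sum(\sqrt a-\sqrt b)^2\le4\,\mathrm{KL}(b\|a).$$
By the chain rule, $\mathbb E\sum_t\Delta_t\le4K$.

Define $\tilde b=\max(b,(1-p)a)$ where $b<a$, and $\tilde b=a+s(b-a)$ elsewhere. Choose $s\in[0,1]$ so that $\tilde b$ has total mass one. Then $\tilde b$ lies between $a$ and $b$, and $\tilde b\ge(1-p)a\ge a/2$. A termwise comparison gives $\chi^2(a\|\tilde b)\le2\Delta_t$. Moreover,
$$\mathrm{TV}(\tilde b,b)=\sum\big((1-p)a-b\big)_+\le\Delta_t/p,$$
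because every nonzero term has $a-b>pa$.

Run Lemma 6 with target $\tilde b$, and obtain $Z_t\sim b$ from $Y_t$ by a maximal coupling. The coins of this coupling are added to the history. Then $Z\sim D'$. If $X_t\ne Z_t$, then either $e_t\subseteq A_N$ or $Y_t\ne Z_t$. The variational formula for relative entropy gives
$$\mathbb E|A_N|\le\mathrm{KL}(\mathrm{law}(A_N)\|\nu)+\ln\mathbb E_\nu e^{|A|}\le8K/p+2qP .$$
The steps with $Y_t\ne Z_t$ add at most $4mK/p$ vertices in expectation. The total is at most $2qP+12mK/q^m=3qP$. ∎

## VII. Conclusion

For one-shot honest clients and adaptively corrupted PSs, we determined the asymptotic price of sparse uploading in mean estimation, up to factors polynomial in $r$ and $\log P$. The same price governs smooth strongly convex learning with bounded gradients, up to the condition number. In fixed dimension, $r$ uploads routed by the data are worth $2r$ oblivious uploads. In high dimension, the limited information in a route adds the term $\sqrt{B\beta^r}$. When a constant fraction of the PSs is Byzantine, no protocol with one upload per client avoids a price of order $P$.

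Route coding relies on scheduled clients not dropping out, and the subset search in Algorithm 1 is exhaustive. Natural next questions are the price under dropouts or Byzantine clients, a polynomial-time algorithm with the same guarantee, and the removal of $\kappa$ from Theorem 3.
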